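# Minimax Rates for Importance Divergence across Feature Dimensions and Adapter Widths

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance Divergence (I-Div) compares a labeled training sample with an unlabeled test sample through a density ratio fitted by a two-layer GELU adapter. With $N$ samples and $D$ features, its known error bound is of order $(D/N)^{1/4}$ at best. We determine the optimal rate for every dimension $D$ and width $m$, up to a factor $N^{o(1)}$, and prove that the plug-in I-Div estimator attains it. For wide adapters, the rate is $N^{-1/2+o(1)}$ when $D\le\ln N$ and $N^{-a/(4a-2)+o(1)}$ when $D=(\ln N)^a$ with $a>1$. For polynomially large $D$, our bounds match within one logarithm at every width, and give the exact order $(\ln D/N)^{1/4}$ when $m\ge\sqrt N$. The density ratio has the same rates in $L^2$. The lower bounds apply to all estimators, including those that never fit a ratio.

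## 1 Introduction

A hypothesis trained on one distribution is often used on another, for which labels are missing. Zhao, Cao, Fan and Zheng [1] proposed I-Div to measure the resulting shift. They fit a density ratio with an adapter on the frozen features of the hypothesis, and use it to reweight the training losses. Their Theorem 3.1 bounds the squared error of the ratio by $O(\sqrt{D/N})$. Their Theorem 3.2 turns this into a bound for the discrepancy, which contains a term of order $(D/N)^{1/4}$. This leaves a basic question: *How accurately can I-Div be estimated, and how does the answer depend on the architecture?*

General network theory gives part of the answer. Parameter counting leads to squared errors of order $mD\ln N/N$ [2], and norm bounds lead to $\sqrt{\ln D/N}$ [3]. For wide adapters in growing dimension, neither these bounds nor their refinement in [4] improves the exponent $1/4$ of the discrepancy error. The lower bounds of [4] concern other activations, and the recovery of a whole function rather than one number. Appendix A reviews this literature and credits the techniques we borrow.

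We answer the question with two arguments. For the upper bound, we project the adapter onto low-degree polynomials and control the remainder through the $\ell_1$ norm of its coefficients. For the lower bound, we show that an adapter can interpolate arbitrary small values on a product of Hadamard designs, within its norm and width budgets. The two arguments meet at the same polynomial degree. As a result, the exponent $1/4$ improves in every polylogarithmic dimension, and for wide adapters it cannot improve beyond that range.

## 2 Preliminaries

We observe $N$ labeled IID samples from $\mathcal P$ and, independently, $N$ unlabeled IID samples from $\mathcal Q_{\mathcal X}$. The hypothesis is fixed independently of these samples, as the concentration arguments in [1] also require. It supplies a backbone $\psi:\mathcal X\to[-1,1]^D$ and a loss $L(x,y)\in[0,B_L]$. Throughout, $D,m\ge2$ and $N\ge3$.

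Let $\sigma(t)=t\Phi(t)$ be the GELU activation and let $\operatorname{sp}(t)=\ln(1+e^t)$. We read the norm constraints of [1] as $\ell_1$ bounds on the incoming weights of each unit, and make the biases explicit:

$$
\mathcal G=\Big\{\alpha_0+\sum_{j=1}^m\alpha_j\,\sigma\big(w_j\cdot(1,\psi)\big):\ |\alpha_0|\le1,\ \sum_{j=1}^m|\alpha_j|\le\tau_2,\ \|w_j\|_1\le\tau_1\Big\},\qquad \mathcal R=\operatorname{sp}\circ\,\mathcal G .
$$

Averaging several output units, as in [1], gives the same class. Every $g\in\mathcal G$ is bounded by $B=1+\tau_1\tau_2$, so ratios take values in $I=[\operatorname{sp}(-B),\operatorname{sp}(B)]$.

The objective for the ratio is

$$
f(r)=\tfrac12\mathbb E_{\mathcal P}\,\ell(r)+\tfrac12\mathbb E_{\mathcal Q}\,\ell(1/r).
$$

We allow either the loss of [1], $\ell(t)=\ln t+\lambda(t-1)^2$ with $\lambda>0$, or the logistic loss $\ell(t)=\ln(1+t)$. Let $\bar r$ and $\hat r$ minimize $f$ and its empirical version over $\mathcal R$. For a likelihood ratio $v$, I-Div and its plug-in estimator are

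$$
d(r,v)=\mathbb E_{\mathcal P}\big[|rv-1|\,L\big],\qquad \hat d(r,v)=\hat{\mathbb E}_{\mathcal P}\big[|rv-1|\,L\big].
$$

Put $\mathcal U=(\mathcal P_{\mathcal X}+\mathcal Q_{\mathcal X})/2$. We write $\|\cdot\|$ for the norm of $L^2(\mathcal U)$ and $\|\cdot\|_N$ for its empirical version on the pooled inputs. Positive constants $c,C,N_0$ may change between lines. Unless stated otherwise, they depend only on $\tau_1,\tau_2,\ell$ and the constant $\mu$ below.

## 3 Optimal rates for importance divergence

We first specify the target of estimation. We then bound the errors of the density ratio and of the discrepancy, and finally show that these bounds are optimal.

### 3.1 Target of the density ratio objective

Call $r^\circ:\mathcal X\to I$ a *target* if, for a constant $\mu>0$,

$$
f(r)-f(r^\circ)\ge\frac\mu2\|r-r^\circ\|^2\qquad\text{for all }r\in\mathcal R. \tag{1}
$$

Its approximation error is $\Delta=f(\bar r)-f(r^\circ)$.

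The setting of [1] is $r^\circ=\bar r$, where $\Delta=0$. When $d\mathcal Q_{\mathcal X}/d\mathcal P_{\mathcal X}$ is bounded, the norms of $L^2(\mathcal P)$ and $L^2(\mathcal U)$ are equivalent, and (1) is the growth inequality used in Eq. (27) of [1]. We state it explicitly because convexity of $f$ would not imply it on the nonconvex class $\mathcal R$.

Allowing $r^\circ\notin\mathcal R$ removes all assumptions on the distributions. Lemma B.1 shows that *every* pair $(\mathcal P,\mathcal Q)$ has a target, with a uniform constant $\mu_0$, if $\ell$ is logistic or $\lambda<11/6$. This includes the default $\lambda=1$ of [1]. Up to clipping, that target is the true density ratio for the logistic loss, and an increasing transform of it for the loss of [1].

### 3.2 Convergence of the density ratio

Let $T_j=\sum_{l>j}\sqrt l\,(e\tau_1^2/l)^{l/2}$, and define

$$
\mathfrak E=\min\left\{1,\ \frac{mD\ln N}{N},\ \inf_{j\ge0}\left[\frac1N\binom{D+j}{j}+T_j\sqrt{\frac{\ln D}{N}}\,\right]\right\},\qquad
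\mathfrak B=\Delta+\mathfrak E+\frac{\ln(2/\delta)}N .
$$

**Theorem 3.1.** *For any target $r^\circ$, with probability at least $1-\delta$,*

$$
\|\hat r-r^\circ\|^2+\|\hat r-r^\circ\|_N^2\le C\,\mathfrak B .
$$

The term $mD\ln N/N$ and the choice $j=0$ recover the two standard bounds. The latter already replaces $\sqrt D$ in [1] by $\sqrt{\ln D}$. The further gain comes from larger $j$, because $T_j\le C^jj^{-j/2}$.

### 3.3 Discrepancy with fixed and adaptive likelihood ratios

Zhao et al. choose $v$ by minimizing $\hat{\mathbb E}_{\mathcal P}[v+\frac\gamma2(\hat rv-1)^2]$ subject to $\hat{\mathbb E}_{\mathcal P}[\hat rv]=1$. They use an approximate solution, and we use the exact one. The program is convex, and stationarity says that $1/\hat r+\gamma(\hat rv-1)$ is constant. The solution $\hat v$ and its population counterpart $v^\circ$ are therefore given by

$$
\hat r\hat v=1+\frac{\hat{\mathbb E}_{\mathcal P}[1/\hat r]-1/\hat r}{\gamma},\qquad
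r^\circ v^\circ=1+\frac{\mathbb E_{\mathcal P}[1/r^\circ]-1/r^\circ}{\gamma}. \tag{2}
$$

**Theorem 3.2.** *Let $r^\circ$ be a target and let $v$ be fixed with $|v|\le B_v$. With probability at least $1-\delta$,*

$$
|\hat d(\hat r,v)-d(r^\circ,v)|\le CB_L(1+B_v)\sqrt{\mathfrak B},\qquad
|\hat d(\hat r,\hat v)-d(r^\circ,v^\circ)|\le \frac{CB_L}{\gamma}\sqrt{\mathfrak B}.
$$

The same samples are used to compute $\hat r$, $\hat v$ and $\hat d$.

### 3.4 Minimax optimality

For the lower bounds it suffices to take $\mathcal X=[-1,1]^D$, the identity backbone and $L\equiv1$. Let $\mathcal M$ contain all pairs $(\mathcal P,\mathcal Q)$ for which $\bar r$ is a target with the constant $\mu_0$ of Lemma B.1. Any $\lambda>0$ is allowed. Let $d$ denote either $d(\bar r,1)$ or the adaptive discrepancy $d(\bar r,v^\circ)$. In the second case, constants may also depend on $\gamma$. Define

$$
\mathfrak M_r=\inf_{\tilde r}\sup_{\mathcal M}\mathbb E\|\tilde r-\bar r\|^2,\qquad
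\mathfrak M_d=\inf_{\tilde d}\sup_{\mathcal M}\mathbb E|\tilde d-d|,
$$

where the infima range over all estimators. The rates are governed by a critical degree and an effective dimension:

$$
k=\min\big\{j\in\{2,4,6,\dots\}:\ \max(D,j)^j\,j^{-j/2}\ge\sqrt N\big\},\qquad
M_*=\min\Big\{mD,\ k^{-k/2}\sqrt{N/\ln N}\Big\}.
$$

**Theorem 3.3.** *Let $N\ge N_0$. Then $k\le2+3\ln N/\ln(D\ln N)$, and the following hold. All upper bounds are attained by $\hat r$ and $\hat d$.*

*(a) If $D\le N^2$, then for every $m$,*

$$
c^k\frac{M_*}N\le\mathfrak M_r\le C^k\frac{M_*\ln N}N,\qquad
c^k\sqrt{\frac{M_*}{N\ln N}}\le\mathfrak M_d\le C^k\sqrt{\frac{M_*\ln N}N}.
$$

*(b) Fix $\epsilon>0$. If $D\ge N^2$, or if $D\ge N^\epsilon$ and $m\ge\sqrt N$, then*

$$
\mathfrak M_r\asymp\mathfrak M_d^2\asymp\min\Big\{1,\sqrt{\ln D/N}\Big\}.
$$

*In (b), the constants and $N_0$ may depend on $\epsilon$.*

The gap $(C/c)^k\ln N$ is $N^{o(1)}$ uniformly in $D$ and $m$. It is $O(\ln N)$ when $D\ge N^\epsilon$.

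## 4 Comparative results

### 4.1 Results for different dimensions and widths

**Corollary 4.1.** *Let $N\to\infty$ with $D\le N^2$. Suppose that $\ln D/\ln\ln N\to a$ and $\ln(mD)/\ln N\to b$, where $a,b\in[0,\infty]$. Then $\mathfrak M_d=N^{-\Theta+o(1)}$ and $\mathfrak M_r=N^{-2\Theta+o(1)}$, where*

$$
\Theta=\max\Big\{\frac{1-b}2,\ \Theta_a\Big\},\qquad
\Theta_a=\begin{cases}1/2,&a\le1,\\ a/(4a-2),&1<a<\infty,\\ 1/4,&a=\infty.\end{cases}
$$

Table 1: Error in estimating the discrepancy.

| Regime | Bound in [1] | Minimax rate |
|---|---|---|
| $D\le\ln N$, any $m$ | $N^{-1/4+o(1)}$ | $N^{-1/2+o(1)}$ |
| $D=(\ln N)^a$, $a>1$, $m\ge\sqrt N$ | $N^{-1/4+o(1)}$ | $N^{-a/(4a-2)+o(1)}$ |
| $N^\epsilon\le D\le N^2$, any $m$ | $(D/N)^{1/4}$ | $\min\{\sqrt{mD/N},N^{-1/4}\}$, up to logarithms |
| $D\ge N^\epsilon$, $m\ge\sqrt N$ | $(D/N)^{1/4}$ | $\min\{1,(\ln D/N)^{1/4}\}$, up to constants |

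For example, a wide adapter on $(\ln N)^2$ features has exponent $1/3$. The bounds of [1–4] give at most $1/4$ there.

### 4.2 Results for total variation

With the logistic loss, every pair used in our lower bounds has $\bar r=d\mathcal Q_{\mathcal X}/d\mathcal P_{\mathcal X}$. Conversely, every pair whose true ratio lies in $\mathcal R$ belongs to $\mathcal M$, by Lemma B.1. For these pairs, $d(\bar r,1)$ is twice the total variation distance between the input distributions. Theorem 3.3 thus also gives the minimax rate for total variation estimation under this ratio model.

## 5 Limitations

The gap in Theorem 3.3(a) remains open, and we do not optimize the dependence on $\tau_1$ and $\tau_2$. The lower bounds use worst-case feature distributions, while the upper bounds assume exact empirical minimization. Our results concern the estimation of I-Div. They do not identify the true likelihood ratio, which unlabeled test data cannot reveal.

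## 6 Conclusion

We sharpened both guarantees of [1] and proved that the resulting exponents are optimal for every feature dimension and adapter width. For wide adapters, the exponent falls from $1/2$ to $1/4$ across the polylogarithmic dimensions. No estimator that bypasses the density ratio can improve it.

## A Related work

### A.1 Discrepancy estimation

Sreekumar and Goldfeld [5] obtain parametric rates for neural estimators of several smooth divergences. Their rate for total variation deteriorates with the dimension. Jiao, Han and Weissman [6] establish the rate $\sqrt{M/(N\ln N)}$ for the $L_1$ distance on a large alphabet of size $M$. Lemma C.7 adapts this kind of lower bound, using moment matching [7, 8] and paired perturbations [9]. The sparse mixture in Appendix C.4 follows the method of [10]. Our contribution is to realize these hard instances exactly within a norm-bounded adapter, at the optimal size.

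### A.2 Density ratio estimation

Kato and Teshima [11] prove nearly parametric $L^2$ rates for a fixed ReLU model. Fast rates for a fixed architecture are therefore not new, and our concern is the joint dependence on $N$, $D$ and $m$. The link function in Appendix B is an instance of the correspondence between ratio losses and class-probability losses [12].

### A.3 Complexity of two-layer networks

The closest work is that of Klusowski and Barron [4] on regression with $\ell_1$-bounded inner and outer weights. They record the squared-error upper bound $(D/N)^{1/2+1/(2D+2)}$ for bounded Lipschitz activations. They prove lower bounds of order $\sqrt{\ln D/N}$ for sinusoidal and related activations, which for fixed weight bounds require polynomially large $D$. To our knowledge, the intermediate exponent $a/(4a-2)$ is new for both the function and the discrepancy.

Taylor expansions were used to bound global Rademacher complexities in [13]. Separating a finite-dimensional part is standard for local complexities of kernel classes [14]. The $2^k$-unit gate in Lemma C.4 comes from [15], where it approximates products. We use an exact version with one real input and track its cost in $k$.

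## B Growth of the density ratio objective

Write $\mathcal P_{\mathcal X}=(1-\eta)\mathcal U$ and $\mathcal Q_{\mathcal X}=(1+\eta)\mathcal U$. Define

$$
A(t)=t\ell'(t),\qquad \Gamma(t)=\frac{A(t)-A(1/t)}{A(t)+A(1/t)} .
$$

**Lemma B.1.** *We have $\Gamma(1)=0$ and $\Gamma'(1)>0$. There are $\mu_0>0$ and a neighborhood $V\subset I$ of $1$, depending only on $\ell$ and $I$, such that (1) holds with $\mu=\mu_0$ in both of the following cases.*

*(a) The loss is logistic or $\lambda<11/6$, and $\Gamma(r^\circ)$ equals $\eta$ clipped to the interval $\Gamma(I)$.*

*(b) $\mathcal U$-almost surely, $r^\circ\in V$ and $\Gamma(r^\circ)=\eta$.*

*Proof.* We have $f(r)=\mathbb E_{\mathcal U}J_\eta(r)$, where

$$
J_\eta(t)=\frac{1-\eta}2\ell(t)+\frac{1+\eta}2\ell(1/t),\qquad
J_\eta'(t)=\frac{A(t)+A(1/t)}{2t}\big(\Gamma(t)-\eta\big).
$$

For the logistic loss, $A(t)+A(1/t)=1$ and $\Gamma(t)=(t-1)/(t+1)$.

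For the loss of [1], $A(t)=1+2\lambda t(t-1)$. With $z=t+1/t-2\ge0$, expansion gives

$$
A(t)+A(1/t)=2+2\lambda z(z+3),\qquad A(t)-A(1/t)=2\lambda(t-1/t)(z+1),
$$

$$
t\,\Gamma'(t)\big(A(t)+A(1/t)\big)^2=4\lambda\big[2(z-1)^2+(11-6\lambda)z\big].
$$

So for every allowed loss, $\Gamma(t)$ has the sign of $t-1$, and $\Gamma'(1)>0$.

The divided difference $(\Gamma(t)-\Gamma(t_0))/(t-t_0)$ extends continuously to $I^2$. In case (a), it is positive on all of $I^2$. In case (b), it is positive on $I\times\{1\}$, so by compactness it is bounded away from zero on $I\times V$ for a small $V$.

In both cases we get $(t-r^\circ)J'_\eta(t)\ge\mu_0(t-r^\circ)^2$ for $t\in I$. Clipping only adds a nonnegative multiple of $(t-r^\circ)(\Gamma(r^\circ)-\eta)\ge0$ to the left side. Integrating $J_\eta'$ from $r^\circ$ to $r$ and averaging over $\mathcal U$ proves (1). ∎

## C Proofs

We use symmetrization, contraction and Massart's finite-class lemma [16, Ch. 26], as well as the methods of Le Cam and Assouad [17, Ch. 2]. The symbols $\xi_i$ denote independent uniform signs.

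### C.1 Proof of Theorem 3.1

The Taylor series of GELU is

$$
\sigma(t)=\sum_{l\ge1}\sigma_lt^l=\frac t2+\frac1{\sqrt{2\pi}}\sum_{n\ge0}\frac{(-1)^nt^{2n+2}}{2^nn!(2n+1)} .
$$

Since $n!(2n+1)\ge(n+1)!\ge((n+1)/e)^{n+1}$, we have $|\sigma_l|\le(e/l)^{l/2}$. Also, $\sqrt l\le2^l$ and $l^{-l/2}\le j^{-j/2}(l-j)^{-(l-j)/2}$ for $l>j\ge1$. Hence

$$
T_0\le C,\qquad T_j\le C^jj^{-j/2}\quad(j\ge1). \tag{3}
$$

We need two lemmas.

**Lemma C.1** ([14, Theorem 3.3], with $K=2$ and $T(F)=A_0\mathbb EF$). *Let $\mathcal F$ consist of functions with $|F|\le A_0$ and $\mathbb EF^2\le A_0\mathbb EF$. Let $\Upsilon$ be positive and nondecreasing, with $\Upsilon(t)/\sqrt t$ nonincreasing and with fixed point $t_*$. Suppose that, for an IID sample $X_1,\dots,X_N$ and all $t\ge t_*$,*

$$
A_0\,\mathbb E\sup_{F:\,A_0\mathbb EF\le t}\frac1N\sum_i\xi_iF(X_i)\le\Upsilon(t).
$$

*Then each of the following holds for all $F\in\mathcal F$ with probability at least $1-e^{-x}$:*

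$$
\mathbb EF\le2\hat{\mathbb E}F+C_{A_0}(t_*+x/N),\qquad \hat{\mathbb E}F\le2\mathbb EF+C_{A_0}(t_*+x/N).
$$

**Lemma C.2.** *For a distribution $\nu$ on $\mathcal X$, let $\mathcal H_t=\{h\in\mathcal G-\mathcal G:\mathbb E_\nu h^2\le t\}$. For an IID sample from $\nu$,*

$$
\phi_\nu(t):=\mathbb E\sup_{h\in\mathcal H_t}\frac1N\sum_i\xi_ih(x_i)\le C\big(\sqrt{t\mathfrak E}+\mathfrak E\big).
$$

*Proof.* Condition on the sample and identify functions with vectors in $\mathbb R^N$. Use the inner product $\langle h,h'\rangle=N^{-1}\sum_ih(x_i)h'(x_i)$, and put $\hat t=\sup_{\mathcal H_t}\langle h,h\rangle$. We prove

$$
\mathbb E_\xi\sup_{\mathcal H_t}\langle\xi,h\rangle\le\sqrt{\hat tK/N}+R \tag{4}
$$

for two choices of $(K,R)$.

First, let $\Pi$ be the orthogonal projection onto polynomials in $\psi$ of degree at most $j$. Its rank is at most $K=\binom{D+j}j$. Write

$$
\langle\xi,h\rangle=\langle\Pi\xi,h\rangle+\langle\xi,(1-\Pi)h\rangle .
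$$

The first term contributes at most $\sqrt{\hat tK/N}$, by Cauchy–Schwarz. In the second, all Taylor terms of degree at most $j$ vanish.

For $l>j$, the function $(w\cdot(1,\psi))^l$ is a combination of $(D+1)^l$ fixed coordinate products, with coefficients of $\ell_1$ norm at most $\tau_1^l$. Each product has empirical norm at most one, and so does its image under $1-\Pi$. By Massart's lemma, the second term contributes at most

$$
R=2\tau_2\sum_{l>j}|\sigma_l|\tau_1^l\sqrt{\frac{2l\ln(2D+2)}N}\le CT_j\sqrt{\frac{\ln D}N}.
$$

Second, give the $m(D+2)+1$ parameters the norm $\sum_{j\ge0}|\alpha_j|+\max_j\|w_j\|_1$. They lie in a ball of radius $C$, and the map from parameters to functions is $C$-Lipschitz into the supremum norm. Thus $\mathcal H_t$ contains a $1/N$-net of log-cardinality at most $CmD\ln N$. Massart's lemma gives (4) with $K=CmD\ln N$ and $R=1/N$.

Since $|h|\le2B$, symmetrization and contraction give $\mathbb E\hat t\le t+8B\phi_\nu(t)$. Taking expectations in (4),

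$$
\phi_\nu(t)\le\sqrt{tK/N}+\tfrac12\phi_\nu(t)+4BK/N+R .
$$

Optimizing over the choices of $(K,R)$, and using $\phi_\nu\le2B$, proves the lemma. ∎

Now pair the training and test inputs into $N$ IID pairs $(x,x')$. For $r\in\mathcal R$, define

$$
F_r=\tfrac12\big[\ell(r(x))-\ell(r^\circ(x))+\ell(1/r(x'))-\ell(1/r^\circ(x'))\big],
$$

$$
H_r=\tfrac12\big[(r-r^\circ)^2(x)+(r-r^\circ)^2(x')\big].
$$

Adjoin zero to each of these two classes. By Lipschitz continuity on $I$ and (1), every member $F$ of either class satisfies $\mathbb EF^2\le C\|r-r^\circ\|^2\le A_0\mathbb EF$ and $|F|\le A_0$, for a constant $A_0$.

Consider the members with $A_0\mathbb EF\le t$. If there is a nonzero one, fix it and call it $F_0$, with network $g_0$. Softplus is bi-Lipschitz on $[-B,B]$, so the network $g$ of any other such member satisfies $\|g-g_0\|^2\le Ct$.

Write $F=(F-F_0)+F_0$, and apply contraction separately to the terms in $x$ and $x'$. The local Rademacher average is at most

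$$
C\phi_{\mathcal P}(Ct)+C\phi_{\mathcal Q}(Ct)+\sqrt{t/N}\le C\big(\sqrt{t\mathfrak E}+\mathfrak E\big),
$$

where we used $\mathfrak E\ge1/N$. Lemma C.1 therefore applies with $t_*\le C\mathfrak E$.

Put $E=C(\mathfrak E+\ln(3/\delta)/N)$. With probability at least $1-\delta$,

$$
\frac\mu2\|\hat r-r^\circ\|^2\le\mathbb EF_{\hat r}\le2\hat{\mathbb E}F_{\hat r}+E\le2\hat{\mathbb E}F_{\bar r}+E\le4\Delta+3E,
$$

and also $\|\hat r-r^\circ\|_N^2=\hat{\mathbb E}H_{\hat r}\le2\|\hat r-r^\circ\|^2+E$. This completes the proof. ∎

### C.2 Proof of Theorem 3.2

For fixed $v$, the triangle inequality gives

$$
|\hat d(\hat r,v)-d(r^\circ,v)|\le B_LB_v\hat{\mathbb E}_{\mathcal P}|\hat r-r^\circ|+|\hat d(r^\circ,v)-d(r^\circ,v)| .
$$

The average in the first term is at most $\sqrt2\|\hat r-r^\circ\|_N$, which Theorem 3.1 controls. The second term involves one fixed function bounded by $CB_L(1+B_v)$, so Hoeffding's inequality applies.

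For the adaptive choice, (2) gives

$$
\gamma\,\hat{\mathbb E}_{\mathcal P}|\hat r\hat v-r^\circ v^\circ|\le2\hat{\mathbb E}_{\mathcal P}\Big|\frac1{\hat r}-\frac1{r^\circ}\Big|+\Big|(\hat{\mathbb E}_{\mathcal P}-\mathbb E_{\mathcal P})\frac1{r^\circ}\Big|.
$$

The right side is at most $C\sqrt{\mathfrak B}$, by Theorem 3.1 and Hoeffding's inequality. Finally, apply Hoeffding's inequality to the fixed function $|r^\circ v^\circ-1|L\le CB_L/\gamma$. A union bound over these events completes the proof. ∎

### C.3 Proof of Theorem 3.3(a)

**The critical degree.** The inequality defining $k$ holds whenever $j\ln\max(D,j)\ge\ln N$. Let $j\ge3\ln N/\ln(D\ln N)$. If $D\ge\sqrt{\ln N}$, then $j\ln D\ge\ln N$. Otherwise $j\ge2\ln N/\ln\ln N\ge\sqrt{\ln N}$, and so $j\ln j\ge\ln N$. This proves the bound on $k$.

**Upper bounds.** Integrating the tails in Theorems 3.1 and 3.2 gives $\mathfrak M_r\le C\mathfrak E$ and $\mathfrak M_d\le C\sqrt{\mathfrak E}$. Take $j=k-2$. If $j\ge2$, minimality of $k$ gives

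$$
\binom{D+j}j\le\Big(\frac{2e\max(D,j)}j\Big)^j\le(2e)^jj^{-j/2}\sqrt N .
$$

Combine this with (3), $j^{-j/2}\le ek\cdot k^{-k/2}$ and $\ln D\le2\ln N$. We obtain $\mathfrak E\le C^kk^{-k/2}\sqrt{\ln N/N}$, which is also immediate when $j=0$. Together with $\mathfrak E\le mD\ln N/N$, this gives $\mathfrak E\le C^kM_*\ln N/N$.

**Lower bounds.** We first turn small network outputs into pairs of distributions. Let $\alpha_*=\ln(e-1)$, so that $\operatorname{sp}(\alpha_*)=1$, and put $G(u)=\Gamma(\operatorname{sp}(\alpha_*+u))$. Fix $u_0\in(0,1/4)$ so small that, for $|u|\le u_0$,

$$
\operatorname{sp}(\alpha_*+u)\in V,\qquad |G(u)|\le\tfrac12,\qquad c\le G'(u)\le C .
$$

Training labels are constant in all constructions below.

**Lemma C.3.** *Let $\mathcal U$ be a distribution. Suppose that $\alpha_*+u\in\mathcal G$, that $|u|\le u_0$ almost surely, and that $\eta=G(u)$ has mean zero. Then the pair $(1-\eta)\mathcal U$, $(1+\eta)\mathcal U$ belongs to $\mathcal M$ and has $\bar r=\operatorname{sp}(\alpha_*+u)$. Moreover, for a constant $\kappa>0$,*

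$$
\big|d-\kappa\,\mathbb E_{\mathcal U}|\eta|\big|\le C\,\mathbb E_{\mathcal U}\eta^2 .
$$

*Proof.* The first claim is Lemma B.1(b). Taylor expansion gives

$$
\bar r-1=\eta/\Gamma'(1)+O(\eta^2),\qquad 1/\bar r-1=-\eta/\Gamma'(1)+O(\eta^2).
$$

Since $\mathbb E_{\mathcal P}\eta=-\mathbb E_{\mathcal U}\eta^2$, we have $\mathbb E_{\mathcal P}[1/\bar r]=1+O(\mathbb E_{\mathcal U}\eta^2)$. Also, $\mathbb E_{\mathcal P}|\eta|$ and $\mathbb E_{\mathcal U}|\eta|$ differ by at most $\mathbb E_{\mathcal U}\eta^2$. The estimate follows with $\kappa=1/\Gamma'(1)$ for $v=1$, and with $\kappa=1/(\gamma\Gamma'(1))$ for $v=v^\circ$. ∎

In Lemmas C.4–C.7, $k$ is any element of $\{1,2,4,6,\dots\}$. Put $\zeta=\min(1,\tau_1)/k$ and

$$
S(t_1,\dots,t_k)=\mathbb E_\xi\Big[\xi_1\cdots\xi_k\,\sigma\Big(\sum_i\xi_it_i\Big)\Big],\qquad \Psi(s)=S(\zeta,\dots,\zeta,s).
$$

The function $S$ uses $2^k$ units with total outer weight one. It is odd in each argument, so for signs $z_i$,

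$$
S(\zeta z_1,\dots,\zeta z_{k-1},s)=z_1\cdots z_{k-1}\Psi(s). \tag{5}
$$

**Lemma C.4.** *On $[-\zeta,\zeta]$ we have $|\Psi'|\ge\theta_k/\zeta$, where $\theta_k=c^kk^{-k/2}\le1$.*

*Proof.* For $k=1$, $\Psi(s)=s/2$. Let $k$ be even. Applying the fundamental theorem of calculus in the first $k-1$ variables gives

$$
\Psi'(s)=\zeta^{k-1}\mathbb E\sigma^{(k)}(Y),\qquad Y=\zeta\sum_{i<k}U_i+\xi_ks,
$$

where the $U_i$ are independent and uniform on $[-1,1]$. Note that $\mathbb EY^2\le(k+2)/(3k^2)$.

For a standard normal $Z$,

$$
\sqrt{2\pi}\,\sigma''(t)=(2-t^2)e^{-t^2/2}=\mathbb E[(1+Z^2)\cos Zt].
$$

Let $A_k=\mathbb E[Z^{k-2}+Z^k]=k(k-3)!!$. Then $A_{k+2}\le(k+1)A_k$. Differentiating $k-2$ times and using $\cos y\ge1-y^2/2$, we get

$$
\sqrt{2\pi}\,(-1)^{k/2-1}\mathbb E\sigma^{(k)}(Y)\ge A_k\Big(1-\frac{(k+1)(k+2)}{6k^2}\Big)\ge\frac{A_k}2 .
$$

The claim follows from $A_k\ge(k-1)!!\ge(k/4)^{k/2}$. ∎

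**Lemma C.5** (Exact interpolation). *Suppose $k\le D$ and $2^k\le m$. Let $q$ be the largest power of two not exceeding $D/k$. Let $M$ be a power of two with $M\le\min\{q^k,mq/2^k\}$. Then there is a set of $M$ points in $\{\pm1\}^D$ on which every function $u$ with*

$$
\|u\|_\infty\le\tau_2\theta_k/\sqrt M
$$

*agrees with a member of $\mathcal G$ that has $\alpha_0=0$.*

*Proof.* Factor $M=q_1\cdots q_k$ into powers of two, with $q_i\le q$ and $q_k=\min(q,M)$. Let $H_i$ be a Hadamard matrix of order $q_i$. Form the $M$ points by concatenating one row of each $H_i$ and padding with ones.

Let $\chi_J$ range over the products of one coordinate from each of the first $k-1$ blocks. These $M/q_k$ functions form an orthonormal basis, under the uniform measure, for functions of the first $k-1$ row indices. Writing $i$ for the last row index, expand

$$
u=\sum_J\chi_J\,u_J(i),\qquad n_J^2=\sum_{i=1}^{q_k}u_J(i)^2 .
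$$

Parseval's identity gives $\sum_Jn_J^2\le q_k\|u\|_\infty^2$. Hence $\sum_Jn_J\le\sqrt M\|u\|_\infty$.

Fix $J$ with $n_J>0$. By Lemma C.4 and $\Psi(0)=0$, there are numbers $s_J(i)$ with

$$
\Psi(s_J(i))=\theta_k\,u_J(i)/n_J,\qquad |s_J(i)|\le\zeta\,|u_J(i)|/n_J .
$$

Set $w_J=H_k^{-1}s_J$. Then $\|w_J\|_1\le\sqrt{q_k}\|w_J\|_2=\|s_J\|_2\le\zeta$. If $z^{(k)}$ denotes the last block of a point, then on all $M$ points

$$
u=\sum_{J:\,n_J>0}\frac{n_J}{\theta_k}\,\chi_J\,\Psi\big(w_J\cdot z^{(k)}\big).
$$

By (5), this is a network with inner norms at most $k\zeta\le\tau_1$ and outer norm at most $\sum_Jn_J/\theta_k\le\tau_2$. Its width is at most $2^k\max(1,M/q)\le m$. ∎

**Lemma C.6** ([8, Lemma 1], with Bernstein's estimate recalled there). *For every even $p\ge2$, there are two probability measures on $[-1,1]$ whose moments agree up to order $p$ and whose first absolute moments differ by at least $c/p$. Here $c$ is universal.*

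**Lemma C.7.** *There is a constant $c_0\in(0,1)$ with the following property. If $(k,M)$ satisfies the conditions of Lemma C.5, $N\ge N_0$, and $2\le M\le c_0\theta_k\sqrt{N/\ln N}$, then*

$$
\mathfrak M_r\ge c\,\frac MN,\qquad \mathfrak M_d\ge c\sqrt{\frac M{N\ln M}} .
$$

*Proof.* Put $n=M/2$, $p=2\log_2M+2$ and $\rho^2=Mp/(64N)$. Then

$$
p\le C\ln N,\qquad \rho\sqrt M\le Cc_0\theta_k,\qquad \rho\le C(\ln N/N)^{1/4}.
$$

Let $\mathcal U$ be uniform on the points of Lemma C.5, and group these points into $n$ pairs. For $\vartheta\in[-\rho,\rho]^n$, let $\eta$ take the values $\vartheta_i$ and $-\vartheta_i$ on pair $i$. If $c_0$ is small and $N$ is large, Lemma C.5 represents $u=G^{-1}(\eta)$. Lemma C.3 then gives a member of $\mathcal M$.

The data are equivalent to $2N$ IID observations, each consisting of a uniform pair index $i$ and a sign with mean $\vartheta_i$. The sign records which point of the pair was drawn, and is reversed for training samples.

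*The ratio.* Restrict to $\vartheta\in\{\pm\rho_1\}^n$ with $\rho_1^2=M/(64N)$. Flipping one coordinate changes $\bar r$ by at least $c\rho_1$ on that pair. The Kullback–Leibler divergence between the two data laws is at most $(2N/n)\,4\rho_1^2=1/4$. Assouad's lemma gives $\mathfrak M_r\ge c\rho_1^2$.

*The discrepancy.* Scale the two measures of Lemma C.6 by $\rho$. They define two priors, each with independent coordinates $\vartheta_i$.

Condition on the pair indices, and let $N_i$ count the observations in pair $i$. Relative to the uniform measure, their signs $z$ have density $\sum_{E\subset[N_i]}\mathbb E[\vartheta_i^{|E|}]\prod_{j\in E}z_j$. By Parseval's identity, the total variation between the two mixtures for this pair is at most

$$
\Big(\sum_{l>p}\binom{N_i}l\rho^{2l}\Big)^{1/2}.
$$

We have $\mathbb E\binom{N_i}l\le(2N/n)^l/l!$. Summing over pairs and applying Jensen's inequality, the total variation between the full mixtures is at most

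$$
n\Big(\sum_{l>p}\frac{(p/16)^l}{l!}\Big)^{1/2}\le n\Big(\sum_{l>p}4^{-l}\Big)^{1/2}\le n2^{-p}\le\frac1{16}.
$$

Let $W=n^{-1}\sum_i|\vartheta_i|$. Its two prior means differ by some $\Lambda\ge c\rho/p$, and its variances are at most $\rho^2/n$. Suppose $M$ exceeds a sufficiently large constant $M_0$. By Chebyshev's inequality, $W$ is then within $\Lambda/8$ of its mean with probability at least $7/8$ under each prior. Also, $|d/\kappa-W|\le C\rho^2\le\Lambda/8$ for large $N$, since $\rho p\to0$ uniformly.

Given an estimator $\tilde d$, test between the priors by comparing $\tilde d/\kappa$ with the midpoint of the two means. The two error probabilities sum to at least $15/16$. Therefore the probabilities of $|\tilde d-d|\ge\kappa\Lambda/4$ under the two priors sum to at least $15/16-1/4$. This gives $\mathfrak M_d\ge c\rho/p$, as required.

If $M\le M_0$, compare $\vartheta=0$ with $\vartheta_i\equiv1/(8\sqrt N)$. The divergence is at most $1/32$, and the values of $d$ differ by at least $c/\sqrt N$. Le Cam's method gives the claim. ∎

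Return to the critical degree $k$. It remains to apply Lemma C.7 with some $M\ge c^kM_*$. Degree one with $M=2$ is always allowed for large $N$, so we use it whenever a choice below is smaller than two. The definition of $k$ gives $M_*\le(\max(D,k)/k)^k$. There are three cases.

* If $D<k$, then $M_*\le1$, and $M=2$ suffices.
* If $D\ge k$ and $m\ge2^k$, use degree $k$. Since $q\ge D/(2k)$, each of $q^k$, $mq/2^k$ and $c_0\theta_k\sqrt{N/\ln N}$ is at least $c^kM_*$. Round their minimum down to a power of two.
* If $m<2^k$, use degree one. This allows $M\ge c\min\{D,\sqrt{N/\ln N}\}\ge c2^{-k}M_*$.

Since $\ln M\le\ln N$, this completes the proof. ∎

### C.4 Proof of Theorem 3.3(b)

The upper bounds follow from the choice $j=0$ in $\mathfrak E$. For the lower bounds, let $\mathcal U$ be uniform on $\{\pm1\}^D$. For a small constant $c_1$, put

$$
K=\max(N,\lfloor\sqrt D\rfloor),\quad e_N=\min\{1,\sqrt{\ln K/N}\},\quad s=\lfloor1/e_N\rfloor,\quad \beta=c_1e_N,\quad \rho^2=s\beta^2 .
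$$

Then $s\le\sqrt{N/\ln N}$, $s\beta\le c_1$ and $c_1^2e_N/2\le\rho^2\le c_1^2e_N$.

**Construction.** We choose sign-valued functions $\chi_{j,l}$ for $j\le s$ and $l\le K$. For $\omega\in[K]^s$, set $u_\omega=\beta\sum_j\chi_{j,\omega_j}$.

If $D\ge N^2$, then $sK\le D$, and we take distinct coordinates. These are independent. Each $u_\omega$ is linear, with coefficients of $\ell_1$ norm at most $c_1$. Since $\sigma(t)-\sigma(-t)=t$, two units represent it when $c_1\le\tau_1\tau_2/2$.

If $N^\epsilon\le D<N^2$, fix an even integer $k'\ge11/\epsilon$. Greedily choose $sK\le N^2$ subsets of $[D]$ of size $k'$, each different from all symmetric differences of at most five earlier ones. This is possible for large $N$, because at most $N^{10}<\binom D{k'}$ sets are excluded at each step.

Let the $\chi_{j,l}$ be the corresponding coordinate products. They are six-wise independent uniform signs. By (5) and Lemma C.4, $u_\omega$ is a network of width $2^{k'}s$ and outer norm at most $c_1/\theta_{k'}$. For large $N$ and small $c_1$, these are at most $\sqrt N\le m$ and $\tau_2$, respectively.

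In either case, take $c_1\le u_0/2$. By continuity there is $t_\omega\in[-c_1,c_1]$ for which $\eta_\omega=G(t_\omega+u_\omega)$ has mean zero. Since $|\alpha_*+t_\omega|\le1$, Lemma C.3 gives a member of $\mathcal M$.

**Separation.** We have $\mathbb Eu_\omega=0$, $\mathbb Eu_\omega^2=\rho^2$ and $\mathbb Eu_\omega^4\le3\rho^4$. By Jensen's and Hölder's inequalities,

$$
\mathbb E|t_\omega+u_\omega|\ge\tfrac12\mathbb E|u_\omega|\ge\frac{\rho}{2\sqrt3}.
$$

Since $G$ is Lipschitz, $\mathbb E\eta_\omega^2=\operatorname{Var}\eta_\omega\le C\rho^2$. For small $c_1$, Lemma C.3 shows that every alternative has $d\ge c\rho$ and $\|\bar r-1\|\ge c\rho$. The null pair $\mathcal P_{\mathcal X}=\mathcal Q_{\mathcal X}=\mathcal U$ has $d=0$ and $\bar r=1$.

**Indistinguishability.** Let $J$ count the indices with $\omega_j=\omega'_j$. First suppose the signs are fully independent. Given the sum of the shared terms, $\eta_\omega$ and $\eta_{\omega'}$ are independent, and their conditional means are $C$-Lipschitz in that sum. The sum has variance $\beta^2J$, so their covariance is at most $C\beta^2J$.

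In the six-wise independent case, keep $t_\omega$ and $t_{\omega'}$ fixed and replace the signs by independent ones. Expand the two factors and their product to degree five in $(u_\omega,u_{\omega'})$. All moments through degree six are unchanged, and $\mathbb Eu_\omega^6\le15\rho^6$. The covariance therefore changes by at most $C\rho^6\le C(\ln N/N)^{3/2}$. Thus, in both cases,

$$
\mathbb E_{\mathcal U}[\eta_\omega\eta_{\omega'}]\le C\beta^2J+o(1/N),
$$

uniformly in $\omega,\omega'$, with $C$ independent of $c_1$.

Draw $\omega,\omega'$ independently and uniformly, so that $J\sim\operatorname{Bin}(s,1/K)$. Choose $c_1$ so small that $2CN\beta^2\le\frac12\ln K$. The $\chi^2$ divergence of the mixture of alternatives from the null satisfies

$$
1+\chi^2=\mathbb E_{\omega,\omega'}\big(1+\mathbb E_{\mathcal U}[\eta_\omega\eta_{\omega'}]\big)^{2N}\le e^{o(1)}\,\mathbb EK^{J/2}\le\exp\big(o(1)+s/\sqrt K\big)\longrightarrow1 .
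$$

So the two error probabilities of any test sum to at least $1-o(1)$. Apply this to the tests that threshold $\tilde d$ or $\|\tilde r-1\|$ at half the separation. We get $\mathfrak M_d\ge c\rho$ and $\mathfrak M_r\ge c\rho^2$. Since $\ln K\ge\frac13\ln D$, this completes the proof. ∎

### C.5 Proof of Corollary 4.1

By Theorem 3.3(a), both $\mathfrak M_r$ and $\mathfrak M_d^2$ equal

$$
N^{o(1)}\min\big\{mD/N,\ k^{-k/2}N^{-1/2}\big\}.
$$

If $a=\infty$, the bound on $k$ gives $k\ln k=o(\ln N)$, so the second entry is $N^{-1/2+o(1)}$.

Suppose $a<\infty$, and put $\bar a=\max(a,1)$. The bound on $k$ and the inequality $k\ln\max(D,k)\ge\frac12\ln N$ give $k\asymp\ln N/\ln\ln N$. In particular, $\ln k\sim\ln\ln N$. The defining inequality holds at $k$ and fails at $k-2$, so

$$
\big(\bar a-\tfrac12+o(1)\big)\,k\ln k=\tfrac12\ln N .
$$

Hence $k^{-k/2}N^{-1/2}=N^{-\bar a/(2\bar a-1)+o(1)}$, which gives the stated exponents. ∎
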